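\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CDS}{\textsf{\textup{Min-Cost-CDS}}}
\newcommand{\CDSLP}{\textsf{\textup{Min-Cost-CDS-LP}}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\title{The Optimal Constant for Fractional Connected Domatic Packings\\
in Graphs Excluding a Low-Degree Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional connected domatic packing assigns weights to the connected
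dominating sets of a graph without exceeding the capacity of any node. Its
size is at most $k$, the smallest capacity of a node separator. Ene, Korula
and Vakilian showed that size $\Omega(k)$ is attainable in graphs that exclude
a fixed minor $H$. We study the best possible constant in this guarantee. Let
$H$ have vertex cover number $\tau$ and no isolated nodes. Our results include
the following:
\begin{itemize}
\item If $H$ has maximum degree $o(\sqrt{\tau}/\ln\tau)$, the optimal
guarantee is $(4+o(1))k/\tau$ as $\tau\to\infty$.
\item The exponent $1/2$ in the degree condition is a threshold. We construct
arbitrarily large graphs $H$ of maximum degree $O(\sqrt{\tau\ln\tau})$, and
$H$-minor-free instances in which every packing has size less than
$3.85k/\tau$.
\item The optimal guarantee is $(4+o(1))k/t$ for treewidth $t$. It lies
between $(10/3-o(1))k/h$ and $4k/h$ for $K_h$-minor-free graphs, and it is at
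most $7k/16$ for planar graphs.
\end{itemize}
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph that is not complete, with a capacity
$\capa(v)\ge0$ on each node. A \emph{connected dominating set} (CDS) is a set
of nodes that induces a connected subgraph and has a neighbor of every node
outside it. A \emph{fractional connected domatic packing}, or simply a packing,
gives each CDS a non-negative weight so that the sets containing a node $v$
weigh at most $\capa(v)$ in total. The size of the packing is the sum of the
weights. In a wireless network, a packing is a schedule of virtual backbones
that respects the battery of each node, and its size is the lifetime of the
network.

A \emph{separator} is a set of nodes whose removal leaves at least two
components. A set is a CDS exactly when it meets every separator, so no packing
is larger than the minimum capacity $k$ of a separator. The \emph{loss}
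$\rho(\sG)$ of a family $\sG$ is the supremum, over all capacitated graphs in
$\sG$ with $k>0$, of $k$ divided by the size of a largest packing. We write
$\rho(H)$ for the loss of the $H$-minor-free graphs.

Ene, Korula and Vakilian \cite{EKV} proved that $\rho(H)$ is finite for every
$H$. They round an LP relaxation for the minimum cost CDS problem (\CDS) by
first finding a dominating set and then connecting it with a node-weighted
Steiner tree. Each step loses a factor proportional to the edge density of the
family. In this paper we ask how far their constant can be improved. When $H$
has low degree, the answer is one quarter of its vertex cover number, up to
lower-order terms.

\begin{theorem}\label{thm:main}
Let $H$ be a graph with no isolated nodes, vertex cover number $\tau\ge3$ and
maximum degree $\Delta$. Then $\rho(H)\ge(\tau+1)/4$. There is an absolute
constant $\gamma>0$ such that, if $\Delta\le\gamma\sqrt{\tau}/\ln\tau$, then
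\[
\rho(H)\le\frac{\tau}{4}+O\big((\tau\Delta\ln\tau)^{2/3}\big).
\]
In particular, $\rho(H)=(1/4+o(1))\tau$ when $\Delta=o(\sqrt{\tau}/\ln\tau)$.
\end{theorem}

\noindent
The theorem covers every large excluded minor of bounded degree. For example,
the loss is $(1/8+o(1))\ell$ when we exclude the cycle of length $\ell$, and it
is $(1/8+o(1))\ell^2$ when we exclude the $\ell\times\ell$ grid. Our main
construction shows that the degree condition is needed, and that it is correct
up to a polylogarithmic factor.

\begin{theorem}\label{thm:threshold}
For every $\eps>0$, there are bipartite graphs $H$ with no isolated nodes,
arbitrarily large vertex cover number $\tau$ and maximum degree
$O_\eps(\sqrt{\tau\ln\tau})$ such that $\rho(H)\ge(25/96-\eps)\tau$.
\end{theorem}

\noindent
Note that $25/96>1/4$. The methods behind Theorem~\ref{thm:main} also give the
leading constant for bounded treewidth, and they locate the constant for
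excluded cliques within a factor of $1.2$.

\begin{theorem}\label{thm:tw}
For $t\ge2$, the loss of the graphs of treewidth at most $t$ is at least
$(t+3)/4$ and at most $t/4+O(\sqrt{t\ln t})$. For $h\ge4$, we have
$h/4\le\rho(K_h)\le(3/10+o(1))h$.
\end{theorem}

\noindent
A $k$-edge-connected graph has a fractional packing of spanning trees of size
$k/2$, and long cycles show that the loss of planar graphs is at least $2$. One
might therefore expect a guarantee of $k/2$ in planar graphs. This is false.

\begin{theorem}\label{thm:planar}
The loss of planar graphs is at least $16/7$.
\end{theorem}

\noindent
Every bound above also holds for the integrality gap of the LP relaxation of
\cite{EKV}. For a fixed family, the packings behind the upper bounds can be
found in expected polynomial time. To reach the correct leading constant we
cannot pay separately for a Steiner tree. We show instead that, once the nodes
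are sampled independently at a suitable rate, domination and connectivity
together add only an absolute constant to the approximation ratio
(Theorem~\ref{thm:round}). We do not determine the exact constants for $K_h$ or
for planar graphs.

\mypar{Other related work:}
In general $n$-node graphs the loss is $\Theta(\ln n)$ \cite{CHGK,EKV}. For
domination alone, Sun \cite{Sun} gave a primal-dual $(a+1)$-approximation in
graphs of arboricity $a$. This bound is $t+1$ for treewidth $t$, it is
$\Theta(h\sqrt{\ln h})$ for $K_h$-minor-free graphs \cite{Kos,Tho}, and it is
at least $\tau$ for $H$-minor-free graphs. (The density of $K_h$-minor-free
graphs is quoted in \cite{EKV} without the factor $h$.) Quasi-uniform sampling
\cite{CGKS} bounds the gap of covering problems in terms of the number of
distinct constraints, up to a constant factor. The Steiner tree step was
analyzed by Demaine, Hajiaghayi and Klein \cite{DHK}, and its ratio in planar
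graphs was improved to $2.4$ by Berman and Yaroslavtsev \cite{BY}. With Sun's
bound, this gives a loss of at most $6.4$ for planar graphs.

We use several ideas from earlier work. The example in
Proposition~\ref{prop:subsets} is a standard set cover gap instance, which
Censor-Hillel, Ghaffari and Kuhn \cite{CHGK} used for packings. Joining a
dominating set by paths with two internal nodes is also standard
\cite{GK,CHGK}. Lemma~\ref{lem:containers} belongs to the hypergraph container
method \cite{BMS,ST}, and its proof is modeled on a potential argument of
Campos and Samotij \cite{CS}. Fox and Wei \cite{FW} counted the cliques of
minor-free graphs by reducing to nearly complete subgraphs. We use their
construction of clique minors in Lemma~\ref{lem:clique}, and the complement of
a perfect matching, their extremal graph, is the starting point for
Theorem~\ref{thm:threshold}.

\section{Lower bounds for fractional connected domatic packings}
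\label{sec:lower}

In this section, we prove all of the lower bounds on the loss. For a function
$f$ on nodes and a set $S$, we write $f(S)=\sum_{v\in S}f(v)$.

Let $\sF$ be a non-empty family of non-empty proper subsets of a set $P$. The
graph $G(P,\sF)$ consists of a clique on $P$ and, for each $F\in\sF$, a new
node whose neighborhood is $F$. We call the nodes of $P$ \emph{points} and the
new nodes \emph{clients}. Clients have capacity zero. Every member of $\sF$ is
a separator. Conversely, if we delete a set that contains no member of $\sF$,
some point survives and every surviving client keeps a neighbor. Therefore
$k=\min_{F\in\sF}\capa(F)$, and every CDS meets every member of $\sF$.

\begin{prop}\label{prop:subsets}
Let $N\ge2$. There is a graph of treewidth $N-1$ and vertex cover number at
most $N$ whose loss is at least $(N+2)/4$.
\end{prop}
\begin{proof}
Take $N$ points of unit capacity, and let $\sF$ consist of all subsets of size
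$j=\lceil N/2\rceil$. The points form a vertex cover, and the graph is chordal
with clique number $N$. We have $k=j$, and every CDS has at least $N-j+1$
points. Thus every packing has size at most $N/(N-j+1)$, and the loss is at
least $j(N-j+1)/N\ge(N+2)/4$.
\end{proof}

The vertex cover number does not increase when we take a minor. Setting
$N=\tau-1$ gives the lower bounds for $H$ and for $K_h$ in
Theorems~\ref{thm:main} and~\ref{thm:tw}. Setting $N=t+1$ gives the lower bound
for treewidth.

To beat this example we use about $4\tau/3$ points. We keep $H$ out by
forbidding each client to see both ends of an edge of some perfect matching.
With a single matching, a packing could treat matched points together. We
prevent this by letting the clients use several unrelated matchings.

Fix a small $\eps>0$ such that $1/\eps$ is an integer. Let $s$ be a large
multiple of $2/\eps$, and set $m=\eps s$ and $q=1/\eps^2$. Let $P$ be the union
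of two disjoint sets $P_1$ and $P_2$ of size $s$.

\begin{lemma}\label{lem:matchings}
There are perfect matchings $M_1,\dots,M_q$ between $P_1$ and $P_2$ such that,
for all $X\subseteq P_1$ and $Y\subseteq P_2$, some $M_i$ has at most
$|X||Y|/s+\eps s$ edges between $X$ and $Y$.
\end{lemma}
\begin{proof}
Choose the matchings independently and uniformly. For fixed $X$, $Y$ and $i$,
the number of edges is hypergeometric with mean $|X||Y|/s$. By Hoeffding's
inequality \cite{Hoe}, it exceeds the mean by $\eps s$ with probability at most
$e^{-2\eps^2s}$. So all $q$ matchings fail with probability at most $e^{-2s}$,
and there are only $4^s$ pairs $(X,Y)$.
\end{proof}

Give capacity $5$ to the points of $P_1$ and capacity $4$ to the points of
$P_2$. Let $\sF$ consist of the sets $F\subseteq P$ such that
$\capa(F)\ge(25/8-4\eps)s$ and, for at least one $i$, the set $F$ contains no
edge of $M_i$. Note that $P_1\in\sF$. Let $G=G(P,\sF)$.

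\begin{lemma}\label{lem:eight}
Every packing in $G$ has size at most $8$.
\end{lemma}
\begin{proof}
Let $D$ be a CDS, and let $a_j=|D\cap P_j|/s$ for $j=1,2$. Apply
Lemma~\ref{lem:matchings} to $X=P_1-D$ and $Y=P_2-D$. For each edge of the
resulting matching $M_i$ that joins $X$ to $Y$, delete its end in $Y$. What
remains of $X\cup Y$ contains no edge of $M_i$, and its capacity is at least
\[
s\big(5(1-a_1)+4(1-a_2)-4(1-a_1)(1-a_2)-4\eps\big)
=s\big(5-a_1(1+4a_2)-4\eps\big).
\]
This set misses $D$, so it is not in $\sF$. Therefore $a_1(1+4a_2)>15/8$.

Consider a packing of size $W>0$, and choose $D$ with probability proportional
to its weight. The capacities give $\Ex[a_1]\le5/W$ and $\Ex[a_2]\le4/W$. By
the Cauchy--Schwarz inequality,
\[
\frac{15}{8}\le\Big(\Ex\sqrt{a_1(1+4a_2)}\Big)^2
\le\frac5W\Big(1+\frac{16}{W}\Big).
\]
The right-hand side decreases in $W$ and equals $15/8$ at $W=8$.
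\end{proof}

Next we construct $H$. Take parts $A$ and $B$ with $|A|=3s/2+3m$ and
$|B|=2s+qm$, and include each edge between them independently with probability
$p=2\sqrt{(\ln s)/m}$. We need the following property.
\begin{itemize}
\item[$(*)$] Given any $m$ disjoint pairs in $A$ and any $m$ nodes in $B$, one
of these nodes is adjacent to both members of one of these pairs.
\end{itemize}
The property fails with probability at most
$|A|^{2m}|B|^m(1-p^2)^{m^2}\le\exp((3+o(1))m\ln s-4m\ln s)=o(1)$. By the
Chernoff bound, all degrees are $\Theta_\eps(\sqrt{s\ln s})$ with probability
$1-o(1)$. Fix a graph $H$ with both properties.

\begin{lemma}\label{lem:nominor}
The graph $H$ is not a minor of $G$.
\end{lemma}
\begin{proof}
Suppose that $G$ has disjoint connected branch sets that form an $H$-minor.
Call a node of $H$ \emph{free} if its branch set has no point. Clients are
pairwise non-adjacent, so the branch set of a free node is a single client and
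no two free nodes are adjacent in $H$. There are $2s$ points, so at least $qm$
nodes of $B$ are free. By $(*)$, fewer than $2m$ nodes of $A$ are free.

Let $A_1$ be the set of nodes of $A$ whose branch sets have exactly one point.
Counting points gives $|A_1|+2(3s/2+m-|A_1|)\le2s$, and so $|A_1|\ge s+2m$.
Each $M_i$ has $s$ edges and covers $P$. Hence at least $2m$ of its edges join
the points of two nodes of $A_1$.

By the pigeonhole principle, there are an index $i$ and $m$ free nodes of $B$
whose clients all have neighborhoods that contain no edge of $M_i$. Apply $(*)$
to these nodes and to $m$ pairs in $A_1$ that correspond to edges of $M_i$. One
of the clients must be adjacent to the branch sets of both members of a pair.
All neighbors of a client are points, so it is adjacent to both ends of an edge
of $M_i$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
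We have $\tau\le|A|=(3/2+3\eps)s$. Also $\tau\ge|E(H)|/\Delta=\Omega_\eps(s)$,
and thus $\Delta=O_\eps(\sqrt{\tau\ln\tau})$. By Lemmas~\ref{lem:eight}
and~\ref{lem:nominor},
\[
\frac{\rho(H)}{\tau}\ge\frac{(25/8-4\eps)/8}{3/2+3\eps}
\ge\frac{25}{96}-\eps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $n$ be a large multiple of $14$. Take a ring of nodes $\mathbb{Z}_n$ with
unit capacities, and join each $i$ to $i\pm1$ and $i\pm2$. This is the
antiprism. It is planar and $4$-connected, the even nodes bound one face, and
the odd nodes bound another. Split the ring into the blocks
$\{7j,\dots,7j+6\}$. For each block, add a client of capacity zero adjacent to
$7j$, $7j+2$, $7j+4$ and $7j+6$. These nodes are consecutive on one of the two
faces and the blocks are disjoint, so the graph remains planar. Deleting at
most three ring nodes and any set of clients leaves it connected, so $k=4$.

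Let $D$ be a CDS of positive weight in a packing; it has no clients. Call $i$ a
\emph{gap} if $i,i+1\notin D$. Suppose that two gaps $i,i'$ are at cyclic
distance at least $3$. Then $i,i+1,i',i'+1$ and the clients form a separator
that misses $D$, which is impossible. Hence, in all but at most two blocks, no
two consecutive nodes are outside $D$. Such a block could have four nodes
outside $D$ only if they were the four neighbors of its client. Since the
client is dominated, the block has at least four nodes in $D$. Thus
$|D|\ge4n/7-8$, and every packing has size at most $n/(4n/7-8)=7/4+o(1)$.
\end{proof}

\section{Algorithm for \CDS{} in minor-closed families of graphs}
\label{sec:round}

In this section, we reduce the upper bounds to a question about sampling from a
small set of points. Let $\Gamma(S)$ be the set of nodes outside $S$ with a
neighbor in $S$, and let $\Gamma^+(v)=\Gamma(\{v\})\cup\{v\}$. Given node costs
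$c$, the relaxation of \cite{EKV} is the following.
\begin{center}
\fbox{$\begin{array}{rll}
 & \CDSLP & \\[2pt]
\min & c\cdot x & \\
\text{s.t.} & x(\Gamma^+(v))\ge1 & v\in V\\
 & x(\Gamma(S))\ge1 & S\ne\emptyset,\ S\text{ not dominating}\\
 & x(v)\ge0 & v\in V
\end{array}$}
\end{center}
The vector $\capa/k$ is feasible, and this leads to the following connection
with packings.

\begin{theorem}[{\cite{CV}; \cite[Corollary 2.2]{EKV}}]\label{thm:cv}
Suppose that, for all non-negative costs on $G$, an algorithm rounds every
feasible $x$ to a CDS of cost at most $\beta\,(c\cdot x)$. Then, for any
capacities, a packing of size $k/\beta$ can be found in polynomial time using
polynomially many calls to the algorithm.
\end{theorem}

\noindent
In particular, the lower bounds of Section~\ref{sec:lower} apply to the
integrality gap.

Let $\sG$ be a minor-closed family, and let $d\ge1$ be an integer such that
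every graph in $\sG$ has a node of degree at most $d$. The nodes of such a
graph can be ordered so that each has at most $d$ later neighbors; we call this
a \emph{degeneracy order}. A family $\sF$ of subsets of a set $A$ is
\emph{realizable} if the bipartite incidence graph of $A$ and $\sF$ belongs to
$\sG$.

For $y\in[0,1]^A$, let $U$ be the random subset of $A$ that contains each $v$
independently with probability $1-y(v)$. We say that a set $F$ is
\emph{violated} at rate $r$ if $F\subseteq U$ and $y(F)\ge r$. Any one set is
violated with probability at most $e^{-r}$. Let
\[
\eta=\frac{1}{200d^2(r+1)}.
\]
A rate $r\ge1$ is \emph{safe} for $\sG$ if $e^{-r}\le\eta$ and the following
holds. For every realizable family $\sF$ on at most $d+1$ points and every $y$,
the probability that some member of $\sF$ is violated is at most $\eta$.

\begin{theorem}\label{thm:round}
Let $r$ be safe for $\sG$. There is a randomized polynomial time algorithm
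that, given $G\in\sG$, positive costs $c$ and a feasible solution $x$ to
\CDSLP, returns a CDS of expected cost at most $(r+6)(c\cdot x)$.
\end{theorem}

\begin{corollary}\label{cor:round}
If $r$ is safe for $\sG$, then the integrality gap and the loss of $\sG$ are at
most $r+7$. For fixed $\sG$, a packing of size $k/(r+7)$ can be found in
expected polynomial time.
\end{corollary}
\begin{proof}
If $c\cdot x=0$, the support of $x$ meets every separator and is a CDS of cost
zero. Otherwise, raise the zero costs very slightly and repeat the algorithm
until the cost is at most $(r+7)(c\cdot x)$. By Markov's inequality, the
expected number of trials is $O(r)$. Now apply Theorem~\ref{thm:cv}.
\end{proof}

We now describe the algorithm. For each integer $i$, let
$L_i=\{v:c(v)\le2^i\}$ and $X_i=V-L_i$. Summing a geometric series shows that
every $f\ge0$ satisfies
\begin{equation}\label{eq:levels}
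\sum_{i\in\mathbb{Z}}2^{i+1}f(X_i)\le4\,(c\cdot f).
\end{equation}
Let $z=(r+1)x$. A node $v$ is \emph{heavy} if $z(v)\ge1/(2d)$, and it is
\emph{light} otherwise.

Let $\sC$ consist of the non-dominating sets that are singletons or components
of some $G[L_i]$. The family $\sC$ is laminar, and $z(\Gamma(C))\ge r+1$ for
each $C\in\sC$. We call $C$ heavy if the heavy nodes of $\Gamma(C)$ have total
$z$-value at least $r$; in this case its \emph{target} $T(C)$ is the set of
these nodes. Otherwise $C$ is light and $T(C)=\Gamma(C)$. The \emph{level} of
$C$ is the largest $j$ such that $T(C)\subseteq X_j$. Finally, $C$ is
\emph{active} if it is light, or if it is heavy and contains no other heavy set
of the same level. The algorithm has three steps.
\begin{enumerate}
\item \emph{Sample.} Put each node $v$ in $S$ independently with probability
$\min\{1,z(v)\}$.
\item \emph{Repair.} For each active $C$ with $T(C)\cap S=\emptyset$, put the
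cheapest node of $T(C)$ in $R$, breaking ties in a fixed order. Let
$D=S\cup R$.
\item \emph{Connect.} Perform the following round for each $i$ in increasing
order. While two components of $G[D]$ are joined by a path with at most two
internal nodes, all in $L_i$, add the internal nodes to $D$.
\end{enumerate}
Only the rounds in which $L_i$ changes need to be run.

\begin{prop}\label{prop:levels}
Every set of level $j$ is a singleton or a subset of $L_j$. The light sets of
level $j$ are pairwise disjoint, and so are the active heavy sets of level $j$.
The set $S\cup R$ is dominating, and it meets $\Gamma(C)$ for every $C\in\sC$.
\end{prop}
\begin{proof}
If a component $C$ of $G[L_i]$ has level $j$, then $T(C)\subseteq X_i$ and so
$i\le j$. A light set of level $j$ has all of its neighbors in $X_j$, so it is
a singleton in $X_j$ or a component of $G[L_j]$. Hence these sets are disjoint.
The active heavy sets of level $j$ are disjoint by laminarity.

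The set $S\cup R$ meets the target of every active set. An inactive set $C$ of
level $j$ properly contains an active heavy set $C'$ of level $j$. Then
$C\subseteq L_j$, so $T(C')$ is disjoint from $C$ and
$T(C')\subseteq\Gamma(C)$. Thus $S\cup R$ meets every $\Gamma(C)$. In
particular it dominates every node that is not adjacent to all others. Such a
node exists, so $S\cup R$ is non-empty and dominates the remaining nodes too.
\end{proof}

The next lemma is a standard contraction argument. It lets us confine most
targets to a few sets of size $d+1$.

\begin{lemma}\label{lem:pairs}
If $\sF$ is a realizable family on $P$, there is a graph $Q\in\sG$ on $P$ such
that all but at most $d|P|$ members of $\sF$ are cliques of $Q$.
\end{lemma}
\begin{proof}
Start with no edges and scan the members. If a member contains a non-adjacent
pair, add one such pair as an edge and mark the member. The resulting graph $Q$
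is a minor of the incidence graph, so it has at most $d|P|$ edges. This bounds
the number of marked members, and the others are cliques.
\end{proof}

\begin{lemma}\label{lem:repair}
We have $\Ex[c(R)]\le(c\cdot x)/5$.
\end{lemma}
\begin{proof}
Fix a level $j$. Each target has $z$-value at least $r$, so $S$ misses it with
probability at most $e^{-r}\le\eta$.

Consider the light sets of level $j$. Contract each of them to a node and take
a degeneracy order of the resulting graph. The nodes of $X_j$ are not merged
with anything. The light neighbors of a light set $C$ lie in $X_j$ and have
total $z$-value more than $1$. At most $d$ of them come after $C$, so those
before $C$ have total value at least $1/2$. Each node is an earlier neighbor of
at most $d$ nodes. Therefore there are at most $2d\,z(X_j)$ light sets of level
$j$.

Consider the active heavy sets of level $j$. Their targets lie in the set $P$
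of heavy nodes of $X_j$, and $|P|\le2d\,z(X_j)$. At most $|P|$ of these sets
meet $P$, since such sets are singletons. The others are disjoint, connected
and disjoint from $P$, so their targets form a realizable family on $P$. Let
$Q$ be given by Lemma~\ref{lem:pairs}. For $v\in P$, let $A_v$ consist of $v$
and its later neighbors in a degeneracy order of $Q$. All but $d|P|$ of the
distinct targets are cliques, and each of those lies in some $A_v$.

Set $y=\min\{1,z\}$ and $U=A_v-S$. If $S$ misses a target contained in $A_v$,
then $y=z$ on that target and so it is violated. Since $r$ is safe, the
probability that this happens for some target of our family in $A_v$ is at most
$\eta$. These targets then add at most $d+1$ nodes to $R$.

The expected number of nodes added for level $j$ is therefore at most
\[
\eta\big(2d\,z(X_j)+|P|+d|P|+(d+1)|P|\big)\le10d^2\eta\,z(X_j).
\]
Each of them costs at most $2^{j+1}$. By \eqref{eq:levels}, we get
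$\Ex[c(R)]\le40d^2\eta(r+1)(c\cdot x)=(c\cdot x)/5$.
\end{proof}

\begin{lemma}\label{lem:connect}
The third step ends with a CDS, and the nodes it adds have expected cost at
most $4(c\cdot x)+4\,\Ex[c(R)]$.
\end{lemma}
\begin{proof}
Let $\kappa_i$ be the number of components of $G[D]$ after round $i$, and
consider $D$ at that time.

Let $C$ be a component of $G[L_i]$, and let $u,u'\in C$ be equal or adjacent.
The sets $D\cap\Gamma^+(u)$ and $D\cap\Gamma^+(u')$ are non-empty. Any node of
the first is joined to any node of the second by a path whose internal nodes
are among $u,u'$. Since the round has ended, they lie in the same component.
It follows that
\begin{equation}\label{eq:one}
D\cap(C\cup\Gamma(C))\text{ lies in one component of }G[D].
\end{equation}
In particular $\kappa_i=1$ once $L_i=V$. Each path added in round $i$ costs at
most $2^{i+1}$ and reduces the number of components. So the cost of the third
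step is at most
\begin{equation}\label{eq:abel}
\sum_i2^{i+1}(\kappa_{i-1}-\kappa_i)=\sum_i2^{i+1}(\kappa_i-1).
\end{equation}

Fix $i$. For $v\in X_i$, let $B_v$ be the component of $G[L_i\cup\{v\}]$ that
contains $v$; note that $\Gamma(B_v)\subseteq X_i$. If $v\in S$, then
\eqref{eq:one} shows that all nodes of $D\cap(B_v\cup\Gamma(B_v))$ lie in the
component of $v$ in $G[D]$. Let $X'$ be the set of $v\in X_i$ for which $B_v$
is not dominating. Put $w(u)=\max\{1,z(u)\}$ and $W_v=w(S\cap\Gamma(B_v))$. We
claim that
\begin{equation}\label{eq:kappa}
\kappa_i-1\le|R\cap X_i|+\sum_{v\in S\cap X'}\frac{w(v)}{1+W_v}.
\end{equation}
We may assume that $\kappa_i>1$. Then no component of $G[L_i]$ is dominating,
and $S\cap X_i\subseteq X'$. By \eqref{eq:one} and
Proposition~\ref{prop:levels}, every component of $G[D]$ meets $X_i$. Moreover,
$D\cap X_i=(S\cup R)\cap X_i$. So it suffices to count the components that meet
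$S\cap X_i$. Let $J$ be the intersection of such a component with $S\cap X_i$.
Each $v\in J$ satisfies $w(J)\ge w(v)+W_v\ge1+W_v$. Hence the terms of $J$ in
\eqref{eq:kappa} sum to at least $1$, which proves the claim.

Let $\theta\in[0,1]$. The expectation of $\theta^{\,w(u)\mathbf{1}[u\in S]}$ is
$1-z(u)(1-\theta)$ if $z(u)<1$, and $\theta^{z(u)}$ otherwise. In both cases it
is at most $e^{-(1-\theta)z(u)}$. For $v\in X'$ we have
$z(\Gamma(B_v))\ge r+1$, and thus
\[
\Ex\Big[\frac1{1+W_v}\Big]=\int_0^1\Ex[\theta^{W_v}]\,d\theta
\le\int_0^1e^{-(1-\theta)(r+1)}\,d\theta\le\frac1{r+1}.
\]
The event $v\in S$ is independent of $W_v$, and $w(v)\Pr[v\in S]=z(v)$.
Therefore \eqref{eq:kappa} gives $\Ex[\kappa_i-1]\le\Ex|R\cap X_i|+x(X_i)$. The
lemma follows from \eqref{eq:abel} and \eqref{eq:levels}.
\end{proof}

\noindent
Since $\Ex[c(S)]\le(r+1)(c\cdot x)$, the total expected cost is at most
$(r+1+\frac15+4+\frac45)(c\cdot x)$. This proves Theorem~\ref{thm:round}.

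\section{Safe sampling rates in minor-closed families of graphs}
\label{sec:safe}

In this section, we bound the safe rates of our three families. By
Corollary~\ref{cor:round}, this gives the upper bounds in
Theorems~\ref{thm:main} and~\ref{thm:tw}.

We use the bounded differences inequality \cite{McD}. If a function of $n$
independent variables changes by at most $1$ when one variable changes, then it
exceeds its mean by $a$ with probability at most $e^{-2a^2/n}$. Since
$y(v)(1-y(v))\le1/4$, every non-empty set $Z$ of points satisfies
\begin{equation}\label{eq:quarter}
\Pr\big[\,y(U\cap Z)\ge|Z|/4+a\,\big]\le e^{-2a^2/|Z|}.
\end{equation}
This is the source of the constant $1/4$.

\begin{lemma}
For large $t$, the rate $r=(t+1)/4+2\sqrt{(t+1)\ln t}$ is safe for the graphs
of treewidth at most $t$.
\end{lemma}
\begin{proof}
We may take $d=t$. Apply \eqref{eq:quarter} to the whole ground set. Some
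member is violated with probability at most $t^{-8}$, whereas
$\eta=\Theta(t^{-3})$.
\end{proof}

For an excluded minor $H$, the ground set can be much larger than $\tau$, and
the family can have exponentially many members. We will cover most of the
family by a small number of \emph{containers}, and apply a tail bound to each.

\begin{lemma}\label{lem:containers}
Let $\sI$ be a family of subsets of an $N$-element set $A$ that is closed under
taking subsets. Let $b\ge1$ be an integer and let $\delta>0$. There are at most
$(N+1)^{(b\ln N)/\delta}$ containers $Z\subseteq A$ such that every non-empty
member of $\sI$ lies in one of them, and each container $Z$ has the following
properties.
\begin{enumerate}
\item[(a)] For $1\le j\le b$, the set formed by $j$ independent uniform points
of $Z$ is outside $\sI$ with probability at most $2\delta j$.
\item[(b)] For every $v\in Z$, at most $2\delta|Z|$ points $u\in Z$ have
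$\{u,v\}\notin\sI$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi(T,Z)$ be the number of tuples $(u_1,\dots,u_b)\in Z^b$ such that
$T\cup\{u_1,\dots,u_b\}\in\sI$. Given a non-empty $F\in\sI$, start with
$T=\emptyset$ and $Z=A$. As long as some $v\in Z$ satisfies
$\Phi(T\cup\{v\},Z)<e^{-\delta}\Phi(T,Z)$, take the first such $v$ in a fixed
order; note that $v\notin T$. Add $v$ to $T$ if $v\in F$, and delete it from
$Z$ otherwise. Each step shrinks $Z-T$, so the process stops. The final $Z$ is
the container of $F$.

Throughout we have $T\subseteq F\subseteq Z$, and so $1\le\Phi\le N^b$. The
value of $\Phi$ never increases, and it drops by a factor of $e^\delta$ when
$T$ grows. Hence $|T|\le(b\ln N)/\delta$. The final $T$ determines every step
of the process, which gives the bound on the number of containers.

Consider the final pair $(T,Z)$. Let $f_j$ be the probability that $T$ together
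with $j$ independent uniform points of $Z$ forms a member of $\sI$. The
stopping rule gives $f_{b+1}\ge e^{-\delta}f_b>0$. The Loomis--Whitney
inequality \cite{LW} states that, for a subset of $Z^{b+1}$, the $b$-th power
of its size is at most the product of the sizes of its $b+1$ projections to
$Z^b$. Since $\sI$ is closed under subsets, it gives $f_{b+1}^b\le f_b^{b+1}$.
Combining the two bounds, we get $f_b\ge e^{-\delta b}$.

For (a), let $g$ be the probability that the $j$ points form a member. A tuple
of length $b$ contains $\lfloor b/j\rfloor\ge b/(2j)$ independent blocks of
length $j$. So $g^{\lfloor b/j\rfloor}\ge f_b$, and $g\ge e^{-2\delta j}$. For
(b), let $g$ be the fraction of points $u\in Z$ with $\{u,v\}\in\sI$. The
stopping rule for $v$ gives $g^b\ge e^{-\delta}f_b\ge e^{-2\delta b}$, and so
$g\ge e^{-2\delta}$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Under the degree condition of Theorem~\ref{thm:main}, some rate
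$r=\tau/4+O((\tau\Delta\ln\tau)^{2/3})$ is safe for the $H$-minor-free graphs.
\end{lemma}
\begin{proof}
We use $\Delta$ only as an upper bound on the degrees, so we may assume that
$\Delta\ge2$. Since $H$ has no isolated nodes, $|V(H)|\le\tau(\Delta+1)$. Thus
we can take $d=\tau^{O(1)}$ \cite{Kos,Tho}. Set
\[
\eps=C\Big(\frac{\Delta^2\ln^2\tau}{\tau}\Big)^{1/3},\qquad
\delta=\frac{\eps}{12\Delta},\qquad
r=\frac{(1+\eps)\tau}{4}+\eps\tau,
\]
where $C\ge1$ is a large absolute constant. If $\gamma$ is small enough, then
$\eps\le1$, $\Delta^2\le\tau$, and $\tau$ is as large as we need.

Let $\sF$ be a realizable family on $N\le d+1$ points. Call a set
\emph{popular} if it lies in at least $\tau\Delta$ members of $\sF$. Let $\sI$
consist of the sets all of whose non-empty subsets of size at most $\Delta$ are
popular. Apply Lemma~\ref{lem:containers} with $b=\Delta$.

We claim that every container $Z$ has size at most $(1+\eps)\tau$. Suppose not.
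Let $W$ be a minimum vertex cover of $H$. Form a list of subsets of $W$ that
has one entry for each edge inside $W$, and one entry for the neighborhood of
each node outside $W$. Each entry $e$ has $1\le|e|\le\Delta$, and the sizes of
the entries sum to at most $\tau\Delta$.

Choose a uniformly random injection $\phi:W\to Z$, and call an entry $e$
\emph{bad} if $\phi(e)\notin\sI$. Since $\Delta^2\le|Z|$, a sample of $|e|$
independent uniform points has no repetition with probability at least $1/2$.
By property (a), $e$ is bad with probability at most $4\delta|e|$. So we can
fix $\phi$ with at most $4\delta\tau\Delta$ bad entries.

For the bad entries $e$ in turn, choose distinct points $w_e\in Z-\phi(W)$ such
that $\{w_e,\phi(a)\}\in\sI$ for all $a\in e$. By property (b), the number of
unavailable points at each turn is at most
\[
\tau+4\delta\tau\Delta+2\delta\Delta|Z|\le\tau+\eps|Z|/2<|Z|,
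\]
so the choice is possible. For each entry $e$ that is not bad, select a member
of $\sF$ containing $\phi(e)$. For each bad entry $e$ and each $a\in e$, select
a member containing $\{w_e,\phi(a)\}$. We make at most $\tau\Delta$ selections,
each for a popular set, so the selected members can be distinct.

In the incidence graph, each entry $e$ now has a center, either its selected
member or the point $w_e$, that is joined to all of $\phi(e)$ by paths of
length one or two. All of these paths are internally disjoint. They form a
subdivision of $H$, which contradicts realizability and proves the claim.

The number of containers is
$\exp(O(\Delta^2\ln^2\tau/\eps))=\exp(O(\eps^2\tau/C^3))$, which is at most
$e^{\eps^2\tau/2}$ for large $C$. By \eqref{eq:quarter}, a given container
includes a violated set with probability at most $e^{-\eps^2\tau}$. A member of
$\sF$ outside $\sI$ contains a set of size at most $\Delta$ that is not
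popular. So there are at most $\tau\Delta(N+1)^\Delta=e^{O(\sqrt\tau)}$ such
members, and each is violated with probability at most $e^{-\tau/4}$.
Altogether, some member is violated with probability at most
\[
e^{-\eps^2\tau/2}+e^{O(\sqrt\tau)-\tau/4}.
\]
Since $\eps^2\tau\ge\tau^{1/3}$ and $\eta=\tau^{-O(1)}$, both this bound and
$e^{-r}$ are at most $\eta$.
\end{proof}

When the excluded minor is $K_h$, a container can have almost $2h$ points. We
compensate by using the fact that a clique cannot use all of them.

\begin{lemma}\label{lem:weights}
Let $Q$ be a graph on $Z$ with clique number $\omega$, and let $y\in[0,1]^Z$.
Let $M$ be the maximum of $y(F)$ over the cliques $F\subseteq U$. Then
$\Ex[M]\le\frac{3}{20}(|Z|+\omega)$.
\end{lemma}
\begin{proof}
Let $\lambda=3/20$, $\xi_v=y(v)\mathbf{1}[v\in U]$ and
$\xi'_v=\max\{\xi_v-\lambda,0\}$. We have $\Ex[\xi_v]\le1/4\le2\lambda$ and
$\Ex[\xi'_v]\le\beta$, where $\beta=(1-\lambda)^2/4$. For distinct $u,v$, we
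claim that $\Ex\max\{\xi'_u,\xi'_v\}\le2\lambda$. We may assume that
$y(u)\ge y(v)$ and $y(u)>\lambda$. Conditioning on whether $u\in U$ gives
\[
\Ex\max\{\xi'_u,\xi'_v\}\le(y(u)-\lambda)(1-y(u))+y(u)\beta
\le\frac{(1+\lambda+\beta)^2}{4}-\lambda<2\lambda.
\]
Consequently $\Ex\max\{\xi_u,\xi_v\}\le3\lambda$.

We now work in the complement $\overline{Q}$, where the cliques of $Q$ are
independent sets, and we use a crown decomposition. Choose an independent set
$I$, possibly empty, that maximizes $|I|-|\Gamma(I)|$. Then $\Gamma(I)$ can be
matched into $I$. Otherwise, by Hall's theorem, some $Y\subseteq\Gamma(I)$ has
fewer than $|Y|$ neighbors in $I$, and deleting these from $I$ increases the
objective. Let $Z'=Z-I-\Gamma(I)$. Every independent set $J\subseteq Z'$ has at
least $|J|$ neighbors in $Z'$, since otherwise $I\cup J$ is better than $I$.
By a theorem of Tutte \cite{Tut}, this condition implies that
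$\overline{Q}[Z']$ has a fractional perfect matching $\mu$. If $\omega'$ is the
clique number of $Q[Z']$, then $\omega\ge|I|+\omega'$.

A clique of $Q$ contains at most one end of each edge of $\overline{Q}$. Its
$\xi$-weight in $I\cup\Gamma(I)$ is therefore at most the sum of
$\max\{\xi_u,\xi_v\}$ over the matched pairs, plus the sum of $\xi_v$ over the
unmatched nodes of $I$. Its weight in $Z'$ is at most
$\lambda\omega'+\sum_{uv}\mu_{uv}\max\{\xi'_u,\xi'_v\}$. These bounds do not
depend on the clique, and $\sum_{uv}\mu_{uv}=|Z'|/2$. Thus
\[
\Ex[M]\le3\lambda|\Gamma(I)|+2\lambda(|I|-|\Gamma(I)|)
+\lambda\omega'+\lambda|Z'|
=\lambda(|Z|+|I|+\omega')\le\lambda(|Z|+\omega). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clique}
For large $h$, the rate $r=0.3h+2h^{0.9}$ is safe for the $K_h$-minor-free
graphs.
\end{lemma}
\begin{proof}
We can take $d=O(h\sqrt{\ln h})$ \cite{Kos,Tho}. Let $\sF$ be a realizable
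family on at most $d+1$ points, and let $Q$ be given by Lemma~\ref{lem:pairs}.
At most $d(d+1)$ members are not cliques of $Q$, and each is violated with
probability at most $e^{-r}$. Apply Lemma~\ref{lem:containers} to the cliques
of $Q$ with $b=1$ and $\delta=h^{-2/3}$. We obtain $\exp(O(h^{2/3}\ln^2h))$
containers. For each container $Z$, the complement of $Q[Z]$ has maximum degree
at most $s=2\delta(d+1)$, and $s^2=O(h^{2/3}\ln h)$.

Let $\omega$ be the clique number of $Q[Z]$. Following Fox and Wei
\cite[Lemma 2.1]{FW}, fix a maximum clique. Among the other nodes of $Z$,
greedily form disjoint pairs that are at distance at least $3$ in the
complement of $Q[Z]$. At most $s^2+1$ nodes remain. Each pair is an edge of $Q$
that dominates $Z$, so the pairs and the nodes of the clique form a clique
minor. Hence $\omega+(|Z|-\omega-s^2-1)/2\le h-1$, and so
$|Z|+\omega\le2h+s^2$.

By Lemma~\ref{lem:weights}, the variable $M$ for $Q[Z]$ has mean at most
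$0.3h+h^{0.9}$. It changes by at most $1$ when one point enters or leaves $U$,
and $|Z|\le3h$. Therefore $\Pr[M\ge r]\le\exp(-\Omega(h^{0.8}))$. A union bound
over the containers and the exceptional members gives a total probability of
$\exp(-\Omega(h^{0.8}))$, whereas $\eta=h^{-O(1)}$.
\end{proof}

\noindent
This completes the proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:tw}.

\begin{remark}
With no restriction on the degree, $\rho(H)/\tau$ can be close to $1$. Let
$H=K_{a,b}$ with $b\ge a\ge2$, so that $\tau=a$. Take $a+b-1$ points of unit
capacity and a client for each set of $a-1$ points. Clients have degree less
than $a$, so each of the $a+b$ branch sets of an $H$-minor would need a point.
Thus the graph is $H$-minor-free, and the count in
Proposition~\ref{prop:subsets} gives $\rho(H)\ge(a-1)(b+1)/(a+b-1)$. This tends
to $\tau-1$ as $b$ grows.
\end{remark}

\begin{remark}
Theorem~\ref{thm:threshold} does not improve the lower bound for $K_h$, since
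its instances contain a clique on all of the points. Whether
$\rho(K_h)=(1/4+o(1))h$ remains open.
\end{remark}

\end{document}
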